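\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\poly}{\mathrm{poly}}

\title{Near-Linear Time Local Polynomial Quantile Regression\\ of Noisy Curves and Surfaces with Spline Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local polynomial quantile regression lacks the sufficient statistics on which fast algorithms for local least squares rely: each estimate solves its own linear program.
We show that noise in the responses makes these programs easy to solve together.
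Assume a regular design, a small smoothing bias, and independent responses whose densities are bounded above, and bounded below near the target quantile.
Then exact estimates of any fixed degree at $s$ points can be computed from $n$ observations in $O((n+s)\poly\log n)$ time with high probability.
This holds for piecewise polynomial product kernels in dimension one, and in dimension two if the kernel is continuous and the bandwidth does not oversmooth.
With i.i.d.\ data and standard bandwidths it extends to the Gaussian kernel.
In fixed dimension $d\ge3$, the conditions used for dimension two give time $\Ot(n+s+n^{1/2}s^{1-1/d})$.
For fixed designs of slowly growing dimension, the Orthogonal Vectors hypothesis rules out any exponent below $3/2$, even with Gaussian noise.
\end{abstract}

\section{Introduction}

Many decisions depend on a conditional quantile and not on a conditional mean. Order quantities, value at risk and medical reference curves are examples. Conditional medians are also preferred when the noise is heavy-tailed.
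In \emph{nonparametric quantile regression} one observes design points $X_1,\dots,X_n\in[0,1]^d$ and responses
\[
Y_i=q(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $\xi_i$ are independent with $\tau$-quantile zero. The function $q$ is to be estimated at testing points $z_1,\dots,z_s\in[0,1]^d$.

The standard kernel method fits a polynomial near each testing point by weighted quantile regression \citep{kb78,chaudhuri91,fht94,yj98}. Its statistical theory is well developed; see \citet{gs12}.
Its computation is expensive. A window of bandwidth $h$ holds about $m=nh^d$ observations, and one fit takes $O(m)$ time by the methods of \citet{megiddo84} and \citet{zemel84}. With $s=n$ and the usual local linear bandwidth, the total is $n^{9/5}$ for curves and $n^{5/3}$ for surfaces.

For the squared loss and the box kernel, \citet{wwd18} reduced this cost to $O((n+s)\log^dn)$. Their fit is a function of a fixed number of sums over the window, which they read from binary indexed trees. A quantile fit depends on the signs of all the residuals, and these change from one testing point to the next. This leads to the following question.

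\begin{question}\label{q:main}
Can exact local polynomial quantile estimates at $s$ testing points be computed in $O((n+s)\poly\log n)$ time?
\end{question}

We answer it affirmatively for $d\le2$, under the usual regularity conditions on the design and the noise, listed in Sec.~\ref{sec:lpr}. For $d=2$ we also need a continuous kernel and a bias that does not exceed the stochastic error by more than logarithmic factors. For piecewise polynomial product kernels the output is exact on every input, and the conditions serve only to bound the running time (Theorem~\ref{thm:main}). The same holds for Huber's loss. For i.i.d.\ data and standard bandwidths, exact quantile estimates with the \emph{Gaussian} kernel are obtained with high probability in the same time (Theorem~\ref{thm:gauss}). This is the kernel that \citet{wwd18} single out as beyond their techniques.

For $d\ge3$ and $s=n$ our bound is at most $\Ot(n^{3/2-1/d})$, where $\Ot$ hides powers of $\log n$. Some loss of this kind is conditionally unavoidable. Under the Orthogonal Vectors hypothesis, no algorithm handles all fixed designs in time $(\log n)^{\poly(d)}n^{3/2-\varepsilon}$, even when the noise is standard Gaussian (Theorem~\ref{thm:lower}).

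The closest earlier work is the preprocessing method of \citet{pk97}. It speeds up one quantile regression by guessing most residual signs, merging those observations, and checking the guess afterwards. \citet{cfm22} take the guess from the fit at a neighboring quantile level. We borrow this idea. In those methods a polynomial number of observations stay unmerged, and each check reads the whole sample. We apply the idea recursively over the space of testing points, keep the merged observations in the data structure of \citet{wwd18}, and check a guess in logarithmic time. The main step is a stability bound, which shows that only polylogarithmically many observations stay unmerged at the bottom of the recursion.

Near-linear exact algorithms are known for kernel sums and local least squares with various kernels \citep{lw19,hofmeyr18}, and for running medians \citep{hs95}, which are fits of degree zero. The fast Gauss transform \citep{gs91} computes approximate sums. Geometric range searching \citep{ams13} can evaluate subgradients of the quantile objective on arbitrary data, at a cost per query that is a power of $m$. To our knowledge, no near-linear bound was known for exact local quantile fits of positive degree, even for $d=1$.

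\section{Local polynomial quantile regression}\label{sec:lpr}

Let $\cP_k$ be the space of polynomials of degree at most $k$ on $\R^d$, and let $D$ be its dimension. The estimator has two further ingredients.
\begin{enumerate}
\item A \emph{kernel} $K(u)=\prod_{j=1}^d\kappa(u_j)$, where $\kappa:\R\to[0,1]$ vanishes outside $[-1,1]$ and is piecewise polynomial with finitely many pieces. The box kernel is of this form. So are the product triangular, Epanechnikov and tricube kernels, which are continuous. For a bandwidth $h\in(0,1]$, put $w_i(z)=K((X_i-z)/h)$ and $m=nh^d$.
\item A \emph{loss} $\rho:\R\to[0,\infty)$ that is convex and Lipschitz, tends to infinity at $\pm\infty$, and is piecewise polynomial of degree at most two with finitely many breakpoints, called \emph{knots}.
\end{enumerate}
A \emph{fit at $z$} is any minimizer $p\in\cP_k$ of
\begin{equation}\label{eq:obj}
F_z(p)=\sum_{i=1}^n w_i(z)\,\rho\big(Y_i-p(X_i)\big),
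\end{equation}
and the estimate of $q(z)$ is $p(z)$.
A \emph{score vector} of $p$ is a vector $\sigma$ with $\sigma_i\in\partial\rho(Y_i-p(X_i))$ for all $i$. By convexity, $p$ is a fit at $z$ if and only if it has a score vector with
\begin{equation}\label{eq:opt}
\sum_i w_i(z)g(X_i)\sigma_i=0\qquad\text{for all }g\in\cP_k.
\end{equation}

The design is fixed and the responses are independent. Put $\Lambda_i(t)=\E\rho'(Y_i-t)$, and abbreviate $\Lambda_i(p(X_i))$ to $\Lambda_i(p)$. Let $\|p\|_z$ be the $\ell_1$ norm of the coefficients of $p$ in the variable $(x-z)/h$. We use the following conditions, with constants $C_0,c_0>0$. All cubes and boxes are axis-parallel.
\begin{description}
\item[(D1)] Every cube of side $h$ contains at most $C_0m$ design points.
\item[(D2)] At every testing point $z$, $\sum_iw_i(z)p(X_i)^2\ge c_0m\|p\|_z^2$ for all $p\in\cP_k$.
\item[(D3)] For $0<\delta\le1$, every box with one side $\delta h$ and the other sides $h$ contains at most $C_0(\delta m+\log n)$ design points.
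\item[(N1)] Each $Y_i$ has a density bounded by $C_0$.
\item[(N2)] $\Lambda_i(q(X_i))=0$, and $\Lambda_i(t)-\Lambda_i(t')\ge c_0(t'-t)$ whenever $t\le t'$ are within $c_0$ of $q(X_i)$.
\end{description}
The design conditions are multivariate forms of the usual ones \citep[Sec.~1.6]{tsybakov09}, and (D3) is needed only for discontinuous kernels. By Bernstein's inequality, an i.i.d.\ design with density bounded above and below satisfies all three, for all $z\in[0,1]^d$, with probability $1-n^{-10}$. For this, $\kappa$ must be bounded below near zero and $m/\log n$ must exceed a large constant. Condition (N1) makes the $\Lambda_i$ uniformly Lipschitz.

\begin{example}
For the check loss $\rho(u)=u(\tau-\mathbb I[u<0])$ we have $\Lambda_i(t)=\tau-\Pr[Y_i<t]$. Then (N2) says that $q(X_i)$ is the $\tau$-quantile of $Y_i$ and that the density is bounded below near it. The noise may be heteroscedastic and need not have any moments.
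\end{example}

The \emph{bias} $b$ is the least number such that, on every cube of side $3h$, some $p\in\cP_k$ is within $b$ of $q$ at all design points of the cube. Put
\[
\eta=b+\sqrt{(\log n)/m}.
\]
If $q$ is continuous, then $b\to0$ as $h\to0$. We say that $h$ \emph{does not oversmooth} if $b=\Ot(m^{-1/2})$. If $q$ is $\beta$-H\"older with $\beta\le k+1$, then $b=O(h^\beta)$. So the rate-optimal bandwidth $h\asymp n^{-1/(2\beta+d)}$ does not oversmooth, and neither does any smaller one.

Except in Sec.~\ref{sec:lower}, we count arithmetic operations and comparisons on real numbers, and $d,k,\rho,\kappa,C_0,c_0$ are constants. The letters $C,c$ denote positive constants that may change from line to line.

\section{Our method}\label{sec:method}

This section proves the following result.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} returns an exact fit at every testing point, on every input.
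There is a constant $b_0>0$ such that, if (D1), (D2), (N1), (N2) hold and $b\le b_0$, then with probability at least $1-n^{-10}$ its running time is as follows, where $\alpha$ is its only parameter:
\begin{enumerate}
\item[(a)] $\Ot(n+s+m\eta\,h^{-1}s^{1-1/d})$, if $\kappa$ is continuous and $\alpha=1$;
\item[(b)] $\Ot(n+s+m\,h^{-1}s^{1-1/d})$, if (D3) holds and $\alpha=1$;
\item[(c)] $\Ot(n+s+m\eta\,h^{-1/2}s^{1-1/(2d)})$, if (D3) holds and $\alpha=1/2$.
\end{enumerate}
\end{theorem}

For $d=1$ we have $m/h=n$. If $h$ does not oversmooth, then $m\eta=\Ot(n^{1/2}h^{d/2})$. Since $\sqrt{ns}\le n+s$, we obtain the answer to Question~\ref{q:main}.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}(a) or (b), the time is $\Ot(n+s)$ if $d=1$. In the setting of (a), if $h$ does not oversmooth, the time is $\Ot(n+s)$ for $d=2$ and $\Ot(n+s+n^{1/2}h^{d/2-1}s^{1-1/d})$ for $d\ge3$.
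\end{corollary}

For example, take local linear fits of a twice continuously differentiable $q$ with a continuous kernel, $h\asymp n^{-1/(d+4)}$ and $s=n$. For $d\ge2$ the exponent is $1+2(d-2)/(d(d+4))$, which never exceeds $17/15$.

We first describe how observations are merged and give the algorithm. We then prove that nearby testing points have nearby fits, and deduce the running time.

\subsection{Sufficient statistics of frozen observations}\label{sec:frozen}

Cover $[0,1]^d$ by a grid of cubes of side $h$, called \emph{root cells}. For a root cell $Q$ with center $x_Q$, let $I_Q$ index the design points in the concentric cube of side $3h$. Only these have positive weight when $z\in Q$. We have $\sum_Q|I_Q|=O(n)$, and $|I_Q|\le Cm$ under (D1).

While working in $Q$, let $\|p\|$ be the $\ell_1$ norm of the coefficients of $p$ in the variable $(x-x_Q)/(2h)$. Then $|p(X_i)|\le\|p\|$ for $i\in I_Q$. For $z\in Q$, this norm is within constant factors of $\|p\|_z$.

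The \emph{margin} of observation $i$ at a polynomial $p_0$ is the distance from $Y_i-p_0(X_i)$ to the nearest knot. To \emph{freeze} $i$ at $p_0$ is to replace its loss $\rho$ by a polynomial piece $\rho_i$ of $\rho$ that is active at $Y_i-p_0(X_i)$. The polynomial $\rho_i$ is convex on all of $\R$. Freezing leaves the $i$th term of \eqref{eq:obj} unchanged whenever $\|p-p_0\|$ is less than the margin.

Frozen observations do have sufficient statistics. For a frozen set $Z$, consider
\begin{equation}\label{eq:frozen}
\sum_{i\in Z}w_i(z)\,\rho_i\big(Y_i-p(X_i)\big).
\end{equation}
Each $\rho_i(Y_i-p(X_i))$ is a quadratic function of $p$, whose $O(1)$ coefficients do not depend on $z$. On each of $O(1)$ boxes determined by $z$, the weight $w_i(z)$ is a polynomial in $X_i$. So the quadratic function \eqref{eq:frozen} is determined by $O(1)$ sums over boxes of statistics that do not depend on $z$. After $\Ot(|Z|)$ preprocessing, it can be produced for any $z$ in $\Ot(1)$ time. One may use the hashed binary indexed trees of \citet{wwd18}. For deterministic bounds we use range trees \citep{bentley80}.

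\subsection{One round of freezing: a warm-up}

The following informal calculation motivates the algorithm. Suppose that $\kappa$ is continuous and $h$ does not oversmooth, and ignore logarithms. All fits in a root cell lie within $m^{-1/2}$ of each other. After computing one of them, we can therefore freeze all but $\sqrt m$ observations. Each further fit then costs $\sqrt m$.

Within a subcube of side $\delta h$, the fits vary by only $\delta m^{-1/2}+m^{-1}$. A further round of freezing leaves $\delta\sqrt m+1$ observations. There are $\delta^{-d}$ such subcubes, so the work at this scale is $\delta^{1-d}\sqrt m$ for $\delta\ge m^{-1/2}$. At $\delta=m^{-1/2}$ almost nothing is left to freeze, and the work is $m^{d/2}$. This is at most $m$ exactly when $d\le2$.

\subsection{Recursive freezing}

Let $J=\lceil2\log_2n\rceil$. For each root cell that contains a testing point, form the tree of its dyadic subcubes of depth at most $J$ that contain a testing point. Attach each testing point as a leaf below its cube of depth $J$.

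Each internal node $u$ will hold a polynomial $p_u$, a set $Z_u$ of observations frozen at $p_u$, and their least margin $r_u$. We set $r_u=\infty$ if $Z_u$ is empty. Write $u\prec v$ if $u$ is a proper ancestor of $v$. The \emph{live} observations at $v$ are $L=I_Q\setminus\bigcup_{u\prec v}Z_u$. Define the reduced objective and its region of validity by
\begin{align*}
F^v_z(p)&=\sum_{i\in L}w_i(z)\rho(Y_i-p(X_i))+\sum_{u\prec v}\sum_{i\in Z_u}w_i(z)\rho_i(Y_i-p(X_i)),\\
U_v&=\{p:\ \|p-p_u\|<r_u\text{ for all }u\prec v\}.
\end{align*}
Let $\Theta_v$ be the ball $\{p:\|p-p_u\|\le r_u\}$ for some $u\prec v$ with $r_u<\infty$. If there is no such $u$, let $\Theta_v=\cP_k$.

\begin{algo}\label{alg:main}
Fix $\alpha\in\{1,1/2\}$. For $B=1,2,4,\dots$, set
\[
R_\ell=\lceil B2^{-\alpha\ell}+\log^2n\rceil
\]
and call $\textsc{Visit}(Q,I_Q)$ at the root $Q$ of every tree. Stop at the first $B$ for which no call fails. The procedure $\textsc{Visit}(v,L)$ is as follows.
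\begin{enumerate}
\item Choose a testing point $z_v$ in $v$. Compute a minimizer $p_v$ of $F^v_{z_v}$ over $\Theta_v$.
\item If $p_v\notin U_v$, fail. Otherwise, if $v$ is a leaf, record $p_v$ as the fit at $z_v$ and return.
\item Let $\ell$ be the depth of $v$. Keep live the $\min(R_\ell,|L|)$ members of $L$ with the least margins at $p_v$. Freeze the set $Z_v$ of the other members at $p_v$, and preprocess it as in Sec.~\ref{sec:frozen}.
\item Call $\textsc{Visit}(v',L\setminus Z_v)$ for each child $v'$ of $v$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:cert}
If $p_v\in U_v$, then $p_v$ is a fit at $z_v$. Conversely, if the set of fits at $z_v$ is bounded and contained in $U_v$, then $p_v\in U_v$.
\end{lemma}
\begin{proof}
The functions $F_{z_v}$ and $F^v_{z_v}$ are convex and agree on the open set $U_v\subseteq\Theta_v$. A point of $U_v$ that minimizes one of them is a local, hence global, minimizer of the other. This proves the first claim.
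For the second, the minimizers of $F^v_{z_v}$ over $\Theta_v$ form a convex set. Its intersection with $U_v$ is the set of fits, which is nonempty and compact. This intersection is relatively open and closed, so it is the whole set.
\end{proof}

Once $B\ge n2^J$, nothing is frozen and no call fails. So the algorithm always stops, and its output is exact.

Step 1 uses the prune-and-search method of \citet{megiddo84} and \citet{zemel84}. We include a proof that covers quadratic pieces and ties.

\begin{lemma}\label{lem:solve}
Let $\Theta\subset\R^D$ be a bounded convex polytope with $O(1)$ facets. Let $G$ be the sum of a polynomial of degree at most two and $R\ge1$ terms $a\,l_++a'\,l_+^2$ with $l$ affine. If $G$ is convex on $\Theta$, a minimizer over $\Theta$ can be found in $O(R)$ time.
\end{lemma}
\begin{proof}
We use induction on $\dim\Theta$ and work in the affine hull of $\Theta$. In $O(R)$ time, divide $\Theta$ into $O(1)$ simplices whose interiors each meet at most $R/2$ of the hyperplanes $l=0$ \citep{chazelle93}. Minimize $G$ on every facet of every simplex, and let $y$ be the best point found.

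The convex set $\{x\in\Theta:G(x)<G(y)\}$ misses all these facets. So it is empty, or it lies inside one simplex, and that simplex contains $y$. For a simplex $S$ containing $y$, the directional derivative $x\mapsto G'(y;x-y)$ is convex on $S$ and has the same form as $G$. The simplex contains a point better than $y$ exactly when this function is negative somewhere on its boundary, which we test by induction.

If no simplex passes, return $y$. Otherwise recurse on the one that does, after absorbing into the polynomial the terms whose hyperplanes miss its interior. This halves $R$. When no terms remain we have a convex quadratic program of constant size.
\end{proof}

If $\Theta_v=\cP_k$, nothing is frozen, and a bounded polytope containing a fit is easy to find. A fit satisfies $w_i(z)\rho(Y_i-p(X_i))\le F_z(0)$, which bounds $|p(X_i)|$ whenever $w_i(z)>0$. Choose a maximal independent set among these evaluation functionals, complete it to a coordinate system, and set the added coordinates to zero. Thus steps 1--3 always take $\Ot(|L|+1)$ time.

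\subsection{Stability of the fits}

We need two deviation bounds that are uniform over all polynomials.

\begin{lemma}\label{lem:dev}
Let the $Y_i$ be independent and without atoms. Let $\Gamma\ge D\log n$, and let $\mathcal V\subseteq[-1,1]^n$ have a $(1/n)$-net in the maximum norm of size at most $e^\Gamma$. With probability at least $1-n^{-11}$, the following holds for all $v\in\mathcal V$ and all $p,p'\in\cP_k$ with score vectors $\sigma,\sigma'$:
\begin{align}
\Big|\sum_iv_i\big(\sigma_i-\Lambda_i(p)\big)\Big|&\le C\Big(\Gamma\sum_iv_i^2\Big)^{1/2}+C\Gamma,\label{eq:dev1}\\
\Big|\sum_iv_i\big(\sigma_i-\sigma_i'-\Lambda_i(p)+\Lambda_i(p')\big)\Big|&\le C\Big(\Gamma\sum_i|v_i|\,|\Lambda_i(p)-\Lambda_i(p')|\Big)^{1/2}+C\Gamma.\label{eq:dev2}
\end{align}
Here $C$ depends only on $\rho$.
\end{lemma}
\begin{proof}
Each $\Lambda_i$ is continuous, monotone and bounded. Split $[-\infty,\infty]$ into $O(n)$ intervals on each of which $\Lambda_i$ varies by at most $1/n$. Almost surely, $Y_i-t$ is not a knot for any finite endpoint $t$. If $p(X_i)$ lies in the interval $[t_i^-,t_i^+]$, then
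\[
\rho'(Y_i-t_i^+)\le\sigma_i\le\rho'(Y_i-t_i^-).
\]
The intervals containing $p(X_1),\dots,p(X_n)$ are determined by the position of $p$ relative to $O(n^2)$ hyperplanes in $\R^D$. So there are $e^{O(\Gamma)}$ patterns of intervals.

Fix a net vector and patterns for $p$ and $p'$. Each of $\sum v_i\sigma_i$ and $\sum v_i(\sigma_i-\sigma'_i)$ then lies between two fixed sums of independent bounded variables. The means of these sums are within $2$ of the centering in the statement. Since $\rho'$ is bounded and monotone,
\[
\E\big(\rho'(Y_i-t)-\rho'(Y_i-t')\big)^2\le C|\Lambda_i(t)-\Lambda_i(t')|.
\]
So the variances are at most $C$ times the sum under the corresponding square root, plus $C$. Apply Bernstein's inequality and a union bound. Passing from the net to $\mathcal V$ changes each sum in the statement by $O(1)$.
\end{proof}

For the rest of this subsection assume the hypotheses of Theorem~\ref{thm:main}, and assume $m\ge C_1\log n$ for a large constant $C_1$. By the choice of $b_0$ and $C_1$, we may take $\eta$ below any given positive constant. Note that $\log n\le\sqrt{m\log n}\le m\eta$.

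Let $Q$ range over root cells, $z,z'$ over $Q$, and $\Delta$ over polynomials with $\|\Delta\|\le1$. Put $\delta=\|z-z'\|_\infty/h$. Let $\mathcal V$ consist of the vectors
\[
\big(w_i(z)\Delta(X_i)\big)_i\qquad\text{and}\qquad\big((w_i(z')-w_i(z))\Delta(X_i)\big)_i.
\]
If $\kappa$ is continuous, and hence Lipschitz, also include the latter vectors divided by $C\max(\delta,1/n)$. The parameters $((z-x_Q)/h,(z'-x_Q)/h,\Delta)$ lie in a bounded set of constant dimension. This set splits into $n^{O(1)}$ parts on each of which the vectors are $n^{O(1)}$-Lipschitz in the parameters. So Lemma~\ref{lem:dev} applies with $\Gamma=O(\log n)$.

We apply the lemma a second time, to the loss $|u|$ and the indicator vectors of the sets $I_Q$. Let $\mathcal E$ be the event that both conclusions hold. It has probability at least $1-n^{-10}$ and does not depend on the testing points.

\begin{lemma}\label{lem:band}
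On $\mathcal E$, for all $p\in\cP_k$ and $r>0$, at most $C(mr+\log n)$ members of $I_Q$ have margin at most $r$ at $p$.
\end{lemma}
\begin{proof}
Fix a knot $t$ of $\rho$. For the loss $|u|$, the polynomials $p+t-r$ and $p+t+r$ have score vectors with $\sigma_i-\sigma_i'=2\,\mathbb I[|Y_i-p(X_i)-t|\le r]$. By (N1), the corresponding difference of means is at most $4C_0r$. Apply \eqref{eq:dev2} and sum over the knots.
\end{proof}

Let $q_Q\in\cP_k$ satisfy $|q_Q(X_i)-q(X_i)|\le b$ for all $i\in I_Q$.

\begin{lemma}\label{lem:loc}
On $\mathcal E$, every fit $p$ at a testing point $z\in Q$ satisfies $\|p-q_Q\|\le C\eta$.
\end{lemma}
\begin{proof}
Let $\|\Delta\|=1$ and $0<t\le c_0-b$, and let $\sigma$ be a score vector of $q_Q+t\Delta$. For $i\in I_Q$, (N2) and the bound $|\Lambda_i(q_Q)|\le Cb$ give
\[
-\Delta(X_i)\Lambda_i(q_Q+t\Delta)\ge c_0t\Delta(X_i)^2-Cb.
\]
By \eqref{eq:dev1} and (D2),
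\[
-\sum_iw_i(z)\Delta(X_i)\sigma_i\ \ge\ cmt-Cmb-C\sqrt{m\log n}.
\]
This is positive when $t$ is a large constant times $\eta$. The left side is a subgradient of $t\mapsto F_z(q_Q+t\Delta)$. So that function is strictly increasing from this $t$ onward, in every direction $\Delta$.
\end{proof}

The next lemma is the main step. Comparing each of two fits with its Bahadur expansion would leave an error of order $m^{-3/4}$, and hence $m^{1/4}$ live observations at every leaf. We compare the two fits directly.

\begin{lemma}\label{lem:stab}
On $\mathcal E$, let $p,p'$ be fits at testing points $z,z'\in Q$, and let $\delta=\|z-z'\|_\infty/h$. Then
\[
m\|p-p'\|\le C\big(\omega(\delta)+\log n\big),
\]
where $\omega(\delta)=\delta m\eta$ if $\kappa$ is continuous, and $\omega(\delta)=\delta m\eta+\sqrt{\delta m\log n}$ if (D3) holds.
\end{lemma}
\begin{proof}
Write $p'-p=t\Delta$ with $t\ge0$ and $\|\Delta\|=1$. Let $\sigma,\sigma'$ be score vectors satisfying \eqref{eq:opt} at $z$ and $z'$. Taking $g=\Delta$ in both equations gives
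\begin{equation}\label{eq:key}
\sum_iw_i(z)\Delta(X_i)(\sigma_i-\sigma_i')=\sum_i\big(w_i(z')-w_i(z)\big)\Delta(X_i)\sigma_i'.
\end{equation}
By Lemma~\ref{lem:loc}, both $p(X_i)$ and $p'(X_i)$ are within $C\eta\le c_0$ of $q(X_i)$ for $i\in I_Q$. Hence
\[
\Delta(X_i)\big(\Lambda_i(p)-\Lambda_i(p')\big)\ge c_0t\Delta(X_i)^2,\qquad|\Lambda_i(p)-\Lambda_i(p')|\le Ct,\qquad|\Lambda_i(p')|\le C\eta.
\]
By \eqref{eq:dev2} and (D2), the left side of \eqref{eq:key} is at least
\[
cmt-C\sqrt{mt\log n}-C\log n\ \ge\ \tfrac12cmt-C'\log n.
\]

It remains to bound the right side. If $\kappa$ is continuous, apply \eqref{eq:dev1} to the rescaled difference vector. This gives the bound
\[
C\max(\delta,1/n)\big(m\eta+\sqrt{m\log n}+\log n\big)\le C'(\delta m\eta+1).
\]
In general, $|w_i(z')-w_i(z)|\le C\delta$ unless a coordinate of $(X_i-z)/h$ meets a breakpoint of $\kappa$ as $z$ moves to $z'$. Under (D3) there are at most $C(\delta m+\log n)$ such $i\in I_Q$. So $\sum_i|w_i(z')-w_i(z)|\le C(\delta m+\log n)$, and \eqref{eq:dev1} gives the bound $C(\delta m\eta+\sqrt{\delta m\log n}+\log n)$.
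\end{proof}

\subsection{Summary of time and space complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exactness was shown after Lemma~\ref{lem:cert}. For the time bound we may assume that $n$ is large.

\emph{Cost of one round.} The roots cost $\Ot(n+s)$ in total. The number of nodes of depth $\ell$ is at most
\[
\min\big\{s,\ C(2^\ell/h)^d\big\}\le Cs^{1-\alpha/d}(2^\ell/h)^{\alpha}.
\]
For $\ell\ge1$ each costs $\Ot(R_{\ell-1})=\Ot(B2^{-\alpha\ell}+1)$. Each leaf costs $\Ot(R_J)=\Ot(B/n+1)$. So a round with $B=O(n)$ takes time
\begin{equation}\label{eq:round}
\Ot\big(n+s+Bh^{-\alpha}s^{1-\alpha/d}\big).
\end{equation}

\emph{Number of rounds.} If $m<C_1\log n$, then $|I_Q|\le\log^2n$. Nothing is frozen, and the first round succeeds in time $\Ot(n+s)$.

Otherwise, work on $\mathcal E$. For $0\le\delta\le1$ we have $\omega(\delta)\le B_0\delta^\alpha+\log n$, where $B_0=m\eta$ in case (a), $B_0=2m$ in case (b), and $B_0=2m\eta$ in case (c). We claim that no call fails once $B\ge CB_0$.

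Consider a node $v$ whose proper ancestors have not failed, and let $u\prec v$ have depth $\ell$. By Lemma~\ref{lem:cert}, $p_u$ is a fit at $z_u$. Since $\|z_u-z_v\|_\infty\le2^{-\ell}h$, Lemma~\ref{lem:stab} shows that every fit at $z_v$ is within
\[
t_\ell=C(B_02^{-\alpha\ell}+\log n)/m
\]
of $p_u$. By Lemma~\ref{lem:band}, at most $C(mt_\ell+\log n)\le R_\ell$ observations have margin at most $t_\ell$ at $p_u$. None of them is frozen at $u$, so $r_u>t_\ell$. Thus all fits at $z_v$ lie in $U_v$. They form a bounded set by Lemma~\ref{lem:loc}, so $v$ does not fail, by Lemma~\ref{lem:cert}.

The algorithm therefore stops after $O(\log n)$ rounds with $B=O(B_0)$. Now \eqref{eq:round} gives (a), (b) and (c).
\end{proof}

The space used is $\Ot(n+s)$, because only the lists and range trees along the current path need to be kept.

\section{The Gaussian kernel}

A quantile fit is a vertex of a linear program, and typically it does not move at all under a tiny change of the weights. An approximate kernel can therefore produce the exact estimate.

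\begin{theorem}\label{thm:gauss}
Let $d\le2$, let $\rho$ be a check loss, and let $K(u)=\exp(-\|u\|_2^2/2)$. Let the pairs $(X_i,Y_i)$ be i.i.d., with design density bounded above and below on $[0,1]^d$, and let (N1) and (N2) hold conditionally on the design. Suppose that $q$ is $\beta$-H\"older with $0<\beta\le k+1$, and that
\[
n^{\varepsilon-1/d}\le h\le C_0n^{-1/(2\beta+d)}
\]
for a fixed $\varepsilon>0$. Let each of $s\le n^{C_0}$ testing points be fixed in advance or be a design point. There is an algorithm that, with probability $1-O(n^{-10})$, returns exact fits at all testing points in time $\Ot(n+s)$.
\end{theorem}
\begin{proof}
\emph{Nondegeneracy.} Almost surely, each set $S$ of $D$ observations is interpolated by a unique $p_S\in\cP_k$, which passes through no other observation. Let $l_a$, $a\in S$, be the Lagrange polynomials of $S$. The derivative of $F_z$ at $p_S$ in the direction $\pm l_a$ is
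\[
e_{a,\pm}=w_a(z)\rho(\mp1)\mp\sum_{i\notin S}w_i(z)\,l_a(X_i)\,\rho'(Y_i-p_S(X_i)).
\]
The derivative in the direction $\sum_at_al_a$ is $\sum_a|t_a|e_{a,\operatorname{sgn}t_a}$. We claim that, for a large constant $A$, with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:nondeg}
|e_{a,\pm}|>n^{-A}\|l_a\|_z\qquad\text{for all testing points $z$, all $S$, all $a\in S$ and both signs.}
\end{equation}

Fix $z,S,a$, a sign, and an index $j\notin S$. If $z$ is a design point, let $j$ differ from its index. Condition on all observations except the $j$th. Then $e_{a,\pm}=y+y'K(u)\,l_a(z+hu)$, where $u=(X_j-z)/h$, $y$ is fixed, and $|y'|\in\{\tau,1-\tau\}$.

The functions $y+K(u)l(u)$, with $y\in\R$ and $l\in\cP_k$, form a finite-dimensional space of analytic functions, and only $(y,l)=0$ gives the zero function. By compactness, if $(y,l)$ has unit norm, then at each point of $[-1,1]^d$ some derivative of bounded order is at least $c$ in absolute value. The sublevel set form of van der Corput's lemma \citep[see][]{ccw99} then shows that $\{u\in[-1,1]^d:|y+K(u)l(u)|\le t\}$ has measure at most $Ct^c$.

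So the probability that $\|X_j-z\|_\infty\le h$ and $|e_{a,\pm}|\le n^{-A}\|l_a\|_z$ is at most $Cn^{-cA}$. There are $n^{O(1)}$ choices of $z,S,a,j$ and the sign. With probability $1-O(n^{-10})$, every testing point has more than $D+1$ design points within distance $h$, so a suitable $j$ exists. This proves \eqref{eq:nondeg}.

At each $z$, some fit is of the form $p_S$. Its derivatives $e_{a,\pm}$ are nonnegative, so they exceed $n^{-A}\|l_a\|_z$. Also $|l_a(X_i)|\le h^{-k}\|l_a\|_z\le n^k\|l_a\|_z$ for all $i$. If every weight is changed by at most $n^{-A-k-1}$ and stays nonnegative, all these derivatives stay positive. Then $p_S$ is the unique fit for the new weights.

\emph{A spline kernel.} Let $T=A_1\sqrt{\log n}$, and let $P$ be the Taylor polynomial of $e^{-x}$ of an odd degree close to $A_2\log n$. Put
\[
\tilde\kappa(u)=\big(P(u^2/2)-P(T^2/2)\big)\,\mathbb I[|u|\le T].
\]
The polynomial $P$ is decreasing, since Taylor polynomials of $e^{-x}$ of even degree are positive. Choose $A_1$ and then $A_2$ large. Then $\tilde\kappa$ is continuous and $2$-Lipschitz, takes values in $[0,1]$, and its product kernel is uniformly within $n^{-A-k-1}$ of $K$. It suffices to compute the fits for this kernel.

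These are the fits for the kernel $\tilde\kappa(Tu)$, supported on $[-1,1]$, with bandwidth $Th$. Its degree and Lipschitz constant are $\Ot(1)$. With probability $1-O(n^{-10})$, (D1) holds, and (D2) holds with constant $cT^{-d-2k}$. The constants in Lemmas~\ref{lem:loc} and~\ref{lem:stab} are polynomial in the Lipschitz constant and in the reciprocal of the constant in (D2). The number of statistics in Sec.~\ref{sec:frozen} is polynomial in the degree. So all of them are $\Ot(1)$. The requirement $C\eta\le c_0$ still holds, because $\eta=n^{-\Omega(1)}$. The proof of Theorem~\ref{thm:main}(a) now applies with $\log^2n$ in $R_\ell$ replaced by a larger fixed power of $\log n$. The bandwidth $Th$ does not oversmooth, so the time is $\Ot(n+s)$.
\end{proof}

\section{A lower bound in higher dimensions}\label{sec:lower}

The \emph{Orthogonal Vectors hypothesis} states that for every $\varepsilon>0$ there is a $c$ for which the following problem has no randomized $O(n^{2-\varepsilon})$-time algorithm: given two sets of $n$ vectors in $\{0,1\}^{c\log n}$, decide whether a vector of the first is orthogonal to a vector of the second. It follows from the randomized Strong Exponential Time Hypothesis \citep{williams05}.

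In this section $d$ is part of the input. Algorithms run on a word RAM and read real numbers to $(\log n)^{O(1)}$ bits. We consider local linear median regression with the product Epanechnikov kernel, so $k=1$, $\rho(u)=|u|$ and $\kappa(u)=(1-u^2)_+$. The bandwidth is $1/2$.

\begin{theorem}\label{thm:lower}
Assume the Orthogonal Vectors hypothesis. Fix $0\le\lambda<1/4$, $\varepsilon>0$ and $A>0$. No algorithm has the following property. For every $d$, every design of $n$ points, every $n$ testing points, and every quadratic polynomial $q$ with $|q|\le n^{-1/2+\varepsilon}$ on $[0,1]^d$, given $Y_i=q(X_i)+\xi_i$ with i.i.d.\ standard Gaussian $\xi_i$, with probability at least $0.9$ it stops within time
\[
O\big((\log n)^{d^A}\,n^{3/2-2\lambda-\varepsilon}\big)
\]
and returns all $n$ estimates to within $n^{\lambda-1}$.
\end{theorem}

The case $\lambda=0$ covers exact computation. The bound stays superlinear for every accuracy polynomially finer than $n^{-3/4}$, which is the order of the Bahadur remainder. The hard instances have $d=O((\log\log n)^2)$ and bias $n^{-1/2+o(1)}$. They satisfy (D1) and (D2) with constants $2^{\pm O(d)}$.

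The reduction cannot choose the responses, since they must be Gaussian. It instead builds two coupled samples that both have the correct law. Their estimates differ noticeably only where there is an orthogonal pair.

\begin{proof}
\emph{Step 1: short integer vectors.} We use the Chinese remainder reduction of \citet{williams18}. Split the $c\log n$ coordinates into $d_0=\lceil(\log\log n)^2\rceil$ blocks of length $L=\lceil c(\log n)/d_0\rceil$. Take $L$ primes in $(d_0,\log^2n]$, with product $P$. Encode each block as the integer in $[0,P)$ whose residues are its bits. Two Boolean vectors are orthogonal exactly when the inner product of their encodings equals $tP$ for some integer $0\le t<d_0P$. For each $t$, append the coordinate $P$ to the vectors of one set and $-t$ to those of the other. Pad with a zero if needed, so that the dimension $d$ is even.

All entries are at most $E=d_0P=n^{o(1)}$ in absolute value. Write $x\lesssim y$ for $x\le(d\log n)^{O(1)}y$. Since $E\ge2^L$, the hidden factors are $E^{o(1)}$.

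By splitting the first set, we obtain $n^{1/2+2\lambda+o(1)}$ instances of the following problem. Given $\mathcal A,\mathcal U\subset\{-E,\dots,E\}^d$ with $|\mathcal A|\le n^{1/2-2\lambda}/(2E^6)$ and $|\mathcal U|\le n$, decide whether $\langle a,u\rangle=0$ for some $a\in\mathcal A$ and $u\in\mathcal U$. We will solve each instance with $O(\log n)$ calls to the supposed algorithm and $n^{1+o(1)}$ further work. As $(\log n)^{d^A}=n^{o(1)}$, the total time is $n^{2-\varepsilon+o(1)}+n^{3/2+2\lambda+o(1)}$ for every $c$. This contradicts the hypothesis.

\emph{Step 2: the regression problem.} Rescale the domain to $[-1,1]^d$, so that the bandwidth is $1$. Now $\|\cdot\|$ is the $\ell_1$ norm of the coefficients of an affine function. Put
\[
\delta=E^{-3},\qquad\theta=E^6n^{-1/2},\qquad\gamma=\frac{4E}{3d\sqrt n},\qquad q(x)=4\theta\sum_{j=1}^d(-1)^jx_j^2.
\]
Place $\lceil n/(2d)\rceil$ \emph{anchor} observations at each of the points $\pm e_j/2$. For each $a\in\mathcal A$, place $\mu=\lceil n^{1/2+2\lambda}\rceil$ \emph{probe} observations at $x_a=a/(2dE)$. There are at most $\delta^2n$ probes, and $(1+o(1))n$ observations in all.

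For each $u\in\mathcal U$, use the testing point $z$ with $z_j=(-1)^j\delta u_j/E$. Repeat testing points as needed to match the number of observations. Define
\[
p_z^*(x)=\frac{8\theta}3\sum_j(-1)^jz_jx_j,\qquad\text{so that}\qquad p_z^*(x_a)=\gamma\langle a,u\rangle.
\]

Draw $Y$ from the model. To obtain $Y'$, take each probe whose response lies in $[-\gamma/2,\gamma/2]$ and redraw that response independently from its conditional law on this interval. Then $Y'$ has the same law as $Y$. Run the algorithm on both samples. Answer ``yes'' if the two outputs differ by more than $E^{1/4}n^{\lambda-1}$ at some testing point. The rounded samples can be generated in $\Ot(n)$ time with negligible error in total variation.

\emph{Step 3: the fits are close to $p_z^*$.} Apply Lemma~\ref{lem:dev} to both samples with $\Gamma=O(d\log n)$. Use the vectors $(w_i(z)g(X_i))_i$, where $z$ is a testing point and $g\in\{1,x_1,\dots,x_d\}$. From now on fix $z$ and write $w_i=w_i(z)$.

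An anchor at $\pm e_j/2$ has weight $3/4\pm z_j+O(d\delta^2)$, and a probe has weight in $[1/2,1]$. The anchors alone give
\begin{equation}\label{eq:gram}
n\|\Delta\|^2\lesssim\sum_iw_i\Delta(X_i)^2\qquad\text{for all affine }\Delta.
\end{equation}
At $\pm e_j/2$ we have $q-p_z^*=(-1)^j\theta(1\mp4z_j/3)$. Hence, for both signs,
\[
w_i\,(q-p^*_z)(X_i)=\tfrac34(-1)^j\theta+O(d\theta\delta^2).
\]
The main terms cancel in the sum against $g=1$, because $d$ is even. They cancel against $g=x_j$ by symmetry. The probes contribute $O(d\theta\delta^2n)$. Since $\theta\delta^2=n^{-1/2}$,
\[
\Big|\sum_iw_ig(X_i)(q-p_z^*)(X_i)\Big|\lesssim\sqrt n.
\]
For Gaussian noise and $|t|\le n^{-1/3}$, we have $\Lambda_i(t)=c_1(q(X_i)-t)+O(1/n)$ with $c_1=\sqrt{2/\pi}$. Let $\|\Delta\|=1$ and $0<t\le n^{-1/3}/2$. By \eqref{eq:dev1}, every subgradient of $t\mapsto F_z(p_z^*+t\Delta)$ is at least
\[
c_1t\sum_iw_i\Delta(X_i)^2-(d\log n)^{O(1)}\sqrt n.
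\]
By \eqref{eq:gram} and the argument of Lemma~\ref{lem:loc}, every fit $p$ for either sample satisfies
\begin{equation}\label{eq:close}
\|p-p_z^*\|\lesssim n^{-1/2},\qquad\text{and so}\qquad p(x_a)=\gamma\langle a,u\rangle+o(\gamma).
\end{equation}

\emph{Step 4: comparing the two fits.} Let $p$ be a fit for $Y$ and $\sigma$ a score vector satisfying \eqref{eq:opt}, both chosen as functions of $Y$ alone. Let $p',\sigma'$ be the same for $Y'$, and put $\Delta=p'-p$. Set $\sigma_i''=\operatorname{sgn}(Y_i'-p(X_i))$ for redrawn $i$, and $\sigma''_i=\sigma_i$ otherwise. This is a score vector of $p$ for the sample $Y'$. Define
\[
\zeta_g=\sum_iw_ig(X_i)(\sigma_i''-\sigma_i),\qquad\zeta=\max_g|\zeta_g|.
\]
By \eqref{eq:opt}, we may replace $\sigma$ by $\sigma'$ in $\zeta_g$. Then \eqref{eq:dev2} for $Y'$ gives
\begin{equation}\label{eq:lin}
\Big|\zeta_g-c_1\sum_iw_ig(X_i)\Delta(X_i)\Big|\lesssim\sqrt{n\|\Delta\|}+1.
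\end{equation}
Combine these inequalities using the coefficients of $\Delta/\|\Delta\|$, and apply \eqref{eq:gram}. This yields $n\|\Delta\|\lesssim\zeta+1$.

Put $W=\sum_iw_i\asymp n$. Opposite anchors have weights that differ by $O(\delta)$, there are at most $\delta^2n$ probes, and $\|z\|_\infty\le\delta$. So $\sum_iw_i\Delta(X_i)=W\Delta(z)+O(\delta n\|\Delta\|)$. The case $g=1$ of \eqref{eq:lin} becomes
\begin{equation}\label{eq:value}
|c_1W\Delta(z)-\zeta_1|\lesssim\delta\zeta+\sqrt\zeta+1.
\end{equation}
The same argument with $Y'=Y$ shows that two fits for one sample differ by $\lesssim1/n$. So it does not matter how the algorithm breaks ties.

\emph{Step 5: the two cases.} By \eqref{eq:close}, if $\langle a,u\rangle\ne0$, then $p(x_a)$ lies outside $[-\gamma/2,\gamma/2]$. Hence $\sigma_i''=\sigma_i$ for all probes at $x_a$. If $u$ is orthogonal to no $a\in\mathcal A$, then $\zeta=0$ and $|\Delta(z)|\lesssim1/n$.

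Otherwise, let $H$ be the set of redrawn probes at points $x_a$ with $\langle a,u\rangle=0$. Only these contribute to $\zeta_g$. By a Chernoff bound, with probability $1-o(1)$,
\[
|H|\ge\mu\gamma/4\ge n^{2\lambda}E^{1-o(1)}.
\]
Condition on the set of redrawn indices. Each sample still has independent coordinates without atoms, and the two samples have the same marginals. Apply \eqref{eq:dev1} to both, with the vectors $(w_ig(X_i)\mathbb I[i\in H])_i$. The centerings cancel, so $\zeta\lesssim\sqrt{|H|}$ with probability $1-o(1)$.

Next condition on $Y$. By \eqref{eq:close}, the signs $\sigma_i''$ for $i\in H$ are independent, and each is positive with probability $1/2+o(1)$. By the Berry--Esseen theorem, $|\zeta_1|\ge c_2\sqrt{|H|}$ with probability at least $0.95-o(1)$, for an absolute constant $c_2>0$. On these events the right side of \eqref{eq:value}, with its hidden factor, is $o(\sqrt{|H|})$. Therefore $|\Delta(z)|\ge E^{1/2-o(1)}n^{\lambda-1}$.

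Both runs of the algorithm succeed with probability at least $0.8$. So we answer ``yes'' with probability at most $0.2+o(1)$ if there is no orthogonal pair, and at least $0.75-o(1)$ if there is one. The majority of $O(\log n)$ repetitions solves the instance.
\end{proof}

\section{Discussion}

\paragraph{Testing points that arrive online.}
In the near-linear cases of Corollary~\ref{cor:main}, the testing points need not be known in advance, provided that (D2) holds throughout $[0,1]^d$. Take $B$ to be a sufficiently large power of $\log n$ times $m$ for $d=1$, or times $\sqrt m$ for $d=2$. Build the full dyadic trees to depth $\lceil\log_2B\rceil$, with any point of the domain as the representative of its cube. This takes $\Ot((B/h)^d)=\Ot(n)$ time and space. The event $\mathcal E$ does not depend on the testing points. So with high probability every later query is answered exactly in $\Ot(1)$ time.

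\paragraph{Kernel functions.}
For least squares the box kernel is the simplest case. For quantiles our bounds favor continuous kernels, because a jump in the kernel produces the term $\sqrt{\delta m\log n}$ in Lemma~\ref{lem:stab}. For the box kernel with $d=2$, $s=n$ and no oversmoothing, we obtain only $\Ot(nm^{1/4})$. We do not treat compactly supported radial kernels.

\paragraph{Dependency on the dimension.}
We do not settle Question~\ref{q:main} for $d=3$ or any other fixed $d\ge3$. Theorem~\ref{thm:lower} uses a slowly growing dimension, a constant bandwidth and a chosen design, and it says nothing about i.i.d.\ designs. \citet{sxy26} proved hardness of integer orthogonal vectors in every efficiently constructible superconstant dimension. Their reduction may allow the dimension in Step 1 to be lowered.

\section{Conclusion}

Under standard conditions on the design and the noise, exact local polynomial quantile estimates can be computed in near-linear time for curves, and also for surfaces when the kernel is a continuous spline and the bandwidth does not oversmooth. The method freezes observations recursively, so that all but polylogarithmically many are summarized by sufficient statistics. For fixed designs of growing dimension, the Orthogonal Vectors hypothesis excludes a bound like the one known for least squares. Our results are asymptotic, and their practical performance remains to be tested.

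\end{document}
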